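# HOW FAR THE BICKEL–WICHURA FLUCTUATION INEQUALITY CAN BE IMPROVED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Bickel–Wichura inequality applies to a $k$-parameter process whose increments around neighboring blocks $A,B$ are both at least $\lambda$ in norm with probability at most $\lambda^{-\gamma}\mu(A\cup B)^\beta$, where $\beta>1$. We replace the power $u^\beta$ by $uh(u)$, with $h$ any nonnegative nondecreasing function, and find the best constant up to factors depending only on $k$ and $\gamma$. This yields a necessary and sufficient condition on $h$ for the associated weak convergence criterion to be valid.

For $k\ge2$ and $\beta\downarrow1$, the best constant has order $(\beta-1)^{-1}$ if $\gamma<1$, order $(\beta-1)^{-(2-1/k)}$ if $\gamma=1$, and order $(\beta-1)^{-k\gamma}$ if $\gamma>1$. For fixed $\beta$ and $\gamma$, it grows exponentially in $k$ if $\beta<\gamma$ and at most polynomially otherwise.

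## 1. SUMMARY

Vanderzanden (1980) derives the weak convergence of the multiparameter weighted empirical process from a fluctuation inequality of Bickel and Wichura (1971). His Theorem 4.1 sharpens that inequality and records its constant as $kC_k(\beta,\gamma)$, where

$$C_1=2^{\beta+\gamma}\big[1-2^{-(\beta-1)/(1+\gamma)}\big]^{-(1+\gamma)},\qquad C_k=C_1\big[1+(k-1)C_{k-1}^{1/(1+\gamma)}\big]^{1+\gamma}.$$

Thus $C_k$ has order $(\beta-1)^{-k(1+\gamma)}$ as $\beta\downarrow1$, and it exceeds $((k-1)!)^{1+\gamma}$. We ask how much of this growth is necessary.

Section 2 treats a fixed number of parameters. For $1<\beta\le2$ the best constant has the following order, up to factors depending on $k$ and $\gamma$.

| Case | Order of the best constant |
|---|---|
| $\gamma<1$ | $(\beta-1)^{-1}$ |
| $\gamma=1,\ k=1$ | $(\beta-1)^{-1}\log\dfrac{e}{\beta-1}$ |
| $\gamma=1,\ k\ge2$ | $(\beta-1)^{-(2-1/k)}$ |
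| $\gamma>1$ | $(\beta-1)^{-k\gamma}$ |

This is a special case of Theorem 2.2.1, from which we also obtain an exact integral test for the weak convergence criterion (Theorem 2.2.2). Section 3 treats the dependence on $k$. Three tools are proved in Section 4.

## 2. AN INTEGRAL TEST FOR THE FLUCTUATION INEQUALITY

### 2.1. Introduction

Let $T=T_1\times\dots\times T_k$, where either all $T_j$ are finite subsets of the line or $T=[0,1]^k$. We consider processes $X(t)$, $t\in T$, with values in a separable normed space, which vanish whenever some $t_j=\min T_j$. If $T=[0,1]^k$, the paths are assumed continuous from above.

A *block* is a set $A=(s,t]\cap T$, and $X(A)$ is the usual $k$-fold increment around it. Two disjoint blocks are *neighbors* if their union is a block, and we then put

$$m(A,B)=\min\{|X(A)|,|X(B)|\}.$$

Let $X_t^{(j)}$ be the function obtained by fixing the $j$th argument of $X$ at $t$. The quantity to be estimated is

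$$(2.1.1)\qquad M(X)=\max_{j\le k}\ \sup_{s\le t\le u}\ \min\big\{\|X_t^{(j)}-X_s^{(j)}\|_\infty,\ \|X_u^{(j)}-X_t^{(j)}\|_\infty\big\}.$$

A *gauge* is a nondecreasing function $h:[0,1]\to[0,\infty)$. For $\gamma>0$ and a measure $\mu$ with $\mu(T)\le1$, our hypothesis is

$$(2.1.2)\qquad P(m(A,B)\ge\lambda)\le\lambda^{-\gamma}\mu(A\cup B)\,h(\mu(A\cup B))$$

for all neighbors $A,B$ and all $\lambda>0$. Let $K_k(h,\gamma)\in[0,\infty]$ be the least $K$ such that (2.1.2) implies

$$P(M(X)\ge\lambda)\le K\lambda^{-\gamma}\quad\text{for all }\lambda>0,$$

for every choice of $T$, $\mu$ and $X$. When $h(u)=u^{\beta-1}$ we call it $C_k^*(\beta,\gamma)$. By homogeneity, this is the least constant that can replace $kC_k(\beta,\gamma)$ in inequality (4.11) of Vanderzanden (1980).

For $k=1$ the inequality goes back to Chentsov (1956) and Billingsley (1968, Section 12). Integral conditions have mostly been studied under moment hypotheses. For single increments of a one-parameter process, sharp conditions were found by Hahn and Klass (1977) and Kôno (1978). Bloznelis and Paulauskas (1994) use sufficient integral conditions for multiparameter processes with jumps. Our upper bound for $\gamma>1$ is therefore of a familiar kind. We prove it because we need tail hypotheses and an explicit constant.

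The kernel $1/(\theta-x)$ used in our examples comes from the theory of orthogonal series (Menchoff (1923)). Products are used to obtain the $k$th power of a logarithm in Matoušek, Nikolov and Talwar (2020).

We know of no earlier result showing that the test does not depend on $k$ when $\gamma<1$, or identifying it when $\gamma=1$ and $k\ge2$. The latter case takes most of the work.

Throughout Section 2, $c$ and $C$ denote positive constants depending only on $k$ and $\gamma$. The Lebesgue measure of a block $Q$ is written $|Q|$.

### 2.2. The best constant for an arbitrary gauge

Define

$$(2.2.1)\qquad J(h)=\begin{cases}\int_0^\infty h(e^{-s})\,ds,&\gamma<1,\\[3pt] \int_0^\infty\log(e+s)\,h(e^{-s})\,ds,&\gamma=1,\ k=1,\\[3pt] \int_0^\infty s^{1-1/k}h(e^{-s})\,ds,&\gamma=1,\ k\ge2,\\[3pt] \big(\int_0^\infty s^{k-1}h(e^{-s})^{1/\gamma}\,ds\big)^\gamma,&\gamma>1.\end{cases}$$

**Theorem 2.2.1.** For every $k\ge1$, $\gamma>0$ and gauge $h$,

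$$c\,[h(1)+J(h)]\le K_k(h,\gamma)\le C\,[h(1)+J(h)].$$

Taking $h(u)=u^{\beta-1}$ gives the table in Section 1. In the next theorem, $D_k$ is the Skorohod space of real functions on $[0,1]^k$ defined by Bickel and Wichura (1971).

**Theorem 2.2.2.** Let $h$ be a gauge.

(i) Suppose $J(h)<\infty$. Let $X_n$ be random elements of $D_k$ which vanish on the lower boundary and satisfy (2.1.2) for one measure $\mu$ with continuous marginals. If their finite-dimensional distributions converge to those of a continuous process $X$, then $X_n$ converges weakly to $X$ in $D_k$.

(ii) If $J(h)=\infty$, this implication fails, even for Lebesgue measure and $X=0$.

For example, the bound $\lambda^{-\gamma}\mu/\log^a(e/\mu)$ gives a valid criterion exactly when $a>1$ for $\gamma<1$, when $a>2-1/k$ for $\gamma=1$, and when $a>k\gamma$ for $\gamma>1$.

Both theorems rest on the next two lemmas. Let $J_{\sigma,\tau}$ denote (2.2.1) with the integral restricted to $(\sigma,\tau)$.

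**Lemma 2.2.1.** $K_k(h,\gamma)\le C[h(1)+J(h)]$.

**Lemma 2.2.2.** There is $\sigma_0=\sigma_0(k,\gamma)$ with the following property. If $\sigma_0\le\sigma<\tau<\infty$ and $J_{\sigma,\tau}>0$, there is a random signed measure with finite support in $(0,1)^k$ whose distribution function $X$ satisfies

$$(2.2.2)\qquad P(M(X)\ge1)\ge\tfrac12,\qquad P(m(A,B)\ge\lambda)\le\frac{C\,|A\cup B|\,h(|A\cup B|)}{J_{\sigma,\tau}\,\lambda^\gamma}$$

for all neighbors $A,B$ and all $\lambda>0$. For each $t$, $X(t)\to0$ in probability as $\sigma\to\infty$, uniformly in $\tau$.

We deduce the theorems before proving the lemmas.

**Proof of Theorem 2.2.1.** Only the lower bound remains. Take a grid with just two points off its lower boundary, and give each of them measure $1/2$ and increment $h(1)^{1/\gamma}$. This shows $K_k\ge h(1)$.

Rescaling the process in (2.2.2) gives $K_k\ge cJ_{\sigma_0,\tau}$ for every $\tau$. Since $J(h)\le C[h(1)+\sup_\tau J_{\sigma_0,\tau}]$, the theorem follows. □

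**Proof of Theorem 2.2.2.** Let $w''_\delta(X)$ be (2.1.1) with the restriction $u-s\le\delta$. By Bickel and Wichura (1971, Corollary to Theorem 2), finite-dimensional convergence to a continuous process implies weak convergence provided

$$\lim_{\delta\to0}\limsup_nP(w''_\delta(X_n)\ge\lambda)=0\quad\text{for every }\lambda>0.$$

Consider the slabs $\{i\delta<t_j\le(i+2)\delta\}$, $i\ge0$, and let $\eta_\delta$ be the largest of their measures. On a slab of measure $v>0$, the increments of $v^{-1/\gamma}X_n$ satisfy (2.1.2) with measure $\mu/v$ and gauge $h(v\,\cdot)$. Null slabs contribute nothing. Summing over slabs and directions gives

$$P(w''_\delta(X_n)\ge\lambda)\le2k\lambda^{-\gamma}K_k(h(\eta_\delta\,\cdot),\gamma).$$

Now $\eta_\delta\to0$, and $J(h)<\infty$ forces $h(0+)=0$. Lemma 2.2.1 and dominated convergence prove (i).

For (ii), let $\sigma_n\to\infty$ and choose $\tau_n$ so that $J_{\sigma_n,\tau_n}$ exceeds the constant in (2.2.2). The resulting processes satisfy (2.1.2) and tend to zero in probability at each point. However, $P(\|X_n\|_\infty\ge\frac12)\ge\frac12$, whereas Skorohod convergence to zero is uniform convergence. □

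**Proof of Lemma 2.2.1.** By continuity from above, $M(X)$ is the increasing limit of its values on dyadic grids. We may therefore assume $T$ finite.

Let $G$ be the set of points of $T$ off the lower boundary, which we call *cells*. We regard $X$ as an additive function on the subsets of $G$. Put

$$\|X\|=\max_t|X(t)|,\qquad\Delta(X)=\min_{x\in G}\|X-X(G)\delta_x\|.$$

Of two adjacent slabs, one misses any given cell. Hence

$$(2.2.3)\qquad M(X)\le2\Delta(X).$$

We use the splitting trees of Section 4, in which $m_u$ is the value of $m$ on the two children of a node $u$.

If $\gamma<1$, take the median tree. Lemma 4.2(a) gives $\Delta\le\sum_um_u$, and Lemmas 4.1(a) and 4.3(a) give

$$(2.2.4)\qquad P(\Delta\ge\lambda)\le\frac{2k}{1-\gamma}\,\lambda^{-\gamma}\sum_{i\ge0}h(2^{-i}).$$

If $\gamma=k=1$, an initial interval crosses at most one node in each layer of the median tree. Thus $\Delta$ is at most the sum over layers of $\max m_u$. For a layer of round $i$ we have $P(\max m_u\ge\lambda)\le h(2^{-i})/\lambda$. Lemma 4.1(b), with weight $1/(4(1+i)^2)$ on each such layer, gives the required bound.

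The remaining cases are Lemmas 2.2.3 and 2.2.4. In every case the series is compared with $h(1)+J(h)$ by monotonicity of $h$. □

We write $[\xi]_\gamma=\sup_\lambda\lambda P(\xi\ge\lambda)^{1/\gamma}$, and $\gamma'=\gamma/(\gamma-1)$ for $\gamma>1$.

**Lemma 2.2.3.** If $\gamma>1$, $T$ is finite and (2.1.2) holds, then

$$[\Delta(X)]_\gamma\le(5\gamma')^k\sum_{i\ge0}\binom{i+k-1}{k-1}h(2^{-i})^{1/\gamma}.$$

**Proof.** We follow the induction of Bickel and Wichura, with $\Delta$ in place of $M$. This avoids the loss of a factor $k-1$ at the $k$th step.

Put $\omega=h^{1/\gamma}$ and $Sf(v)=\sum_{i\ge0}f(2^{-i}v)$. It suffices to prove

$$[\Delta(X)]_\gamma\le(5\gamma')^kv^{1/\gamma}S^k\omega(v),\qquad v=\mu(G).$$

For $k=0$ there is one cell and $\Delta=0$.

Write $G=G_1\times G'$, and let $\tilde X(I)=X(I\times\cdot)$ for intervals $I\subset G_1$. This $(k-1)$-parameter process satisfies (2.1.2) with measure $\mu(I\times\cdot)$, and

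$$\|\tilde X(I)\|\le|X(I\times G')|+\Delta(\tilde X(I)).$$

Apply Lemma 4.2(a) to the one-parameter additive function $\tilde X$, with norm $\|\cdot\|$, and the median tree of the first marginal of $\mu$. We obtain

$$\Delta(X)\le\Delta(\tilde X(G_1))+\sum_{\text{layers}}\Big[\max_um_u+\max_I\Delta(\tilde X(I))\Big].$$

Here $u$ runs over the layer, $m_u$ refers to the two slabs over the children of $u$, and $I$ runs over all these children.

In a layer of round $i$, the slabs are disjoint and have measure at most $2^{-i}v$. By a union bound and the induction hypothesis, the two maxima have $[\cdot]_\gamma$ at most

$$v^{1/\gamma}\omega(2^{-i}v)\quad\text{and}\quad(5\gamma')^{k-1}v^{1/\gamma}S^{k-1}\omega(2^{-i}v).$$

There are two layers per round, so Lemma 4.1(c) gives

$$[\Delta(X)]_\gamma\le\gamma'(5\gamma')^{k-1}v^{1/\gamma}\,(S^{k-1}\omega+2S\omega+2S^k\omega)(v).$$

Since $Sf\ge f$ for $f\ge0$, the induction is complete. □

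**Lemma 2.2.4.** Suppose $\gamma=1$, $k\ge2$, $T$ is finite and (2.1.2) holds. Put

$$h_d=h(\min\{1,2^{1-d/2}\}),\qquad W=\sum_{d\ge0}(1+d)^{1-1/k}h_d.$$

Then $P(M(X)\ge\lambda)\le CW/\lambda$.

**Proof.** We turn a large increment into a positive mass and follow it as the block is subdivided. Mass that ends in a few cells is controlled by Lemma 4.2(b). Mass that spreads out must produce many nonzero values of $m$.

Fix $\lambda$, and write $\langle y\rangle_\varepsilon=\min(y,\lambda)\mathbf 1(y\ge\varepsilon\lambda)$. Let $\mathcal T_j$ be the median tree of the $j$th marginal of $\mu$. A *box* is a product of nodes of these trees. By Lemma 4.3(c), a box $Q$ with a side of depth at least $d$ has $h(\mu(Q))\le h_d$.

Let $x^*$ be a cell maximizing $|X(\{x\})|$. Suppose $M(X)\ge\lambda$. Then some block $B=\prod B_j$ misses $x^*$ and has $|X(B)|\ge\lambda$.

*Step 1: subdivision.* Each $B_j$ is the disjoint union of the maximal nodes of $\mathcal T_j$ that it contains, at most two of each depth. Their products partition $B$ and will be called *initial boxes*. Choose masses $0\le\nu(Q)\le|X(Q)|$ on the initial boxes, with sum $\lambda$.

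For $N=1,2,4,\dots$, let class $N$ consist of the initial boxes whose deepest side has depth in $[N-1,2N-2]$. There are at most $(4N)^k$ of them. Denote their total mass by $\nu_N$, and let $R=R_N$ be the least power of two with $R\ge N^{1-1/k}$.

Subdivide class $N$ in stages $s=0,1,\dots$. In stage $s$ put $D=2^sR$. For $j=1,\dots,k$ in turn, split the $j$th side of every current box along $\mathcal T_j$ until that side is a leaf or its depth is a positive multiple of $D$. In one stage a given cell takes part in at most $kD$ splits. Eventually all boxes are cells.

When $Q$ splits into $Q'$ and $Q''$, divide $\nu(Q)$ between them in the ratio $|X(Q')|:|X(Q'')|$. If both numbers vanish, so does $\nu(Q)$. By the triangle inequality, $\nu\le|X|$ continues to hold on every box produced. In particular, the smaller of the two masses is at most $\min\{m(Q',Q''),\lambda\}$.

Put

$$a_N=\frac{\lambda}{8N(4N)^k2^{kR}},\qquad b_N=a_Ne^{-R}.$$

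Since $k\ge2$, we have $\lambda/b_N\le e^{CR}$. After stage $0$ there are at most $(4N)^k2^{kR}$ boxes, so those of mass less than $a_N$ carry total mass at most $\lambda/(8N)$.

Let $E_N$ be the set of final cells of mass greater than $b_N$. Then $\#E_N\le e^{CR}$. Let $S_N$ be the mass of the other cells whose box after stage $0$ had mass at least $a_N$. With $E=\bigcup_NE_N$,

$$(2.2.5)\qquad\lambda\le\frac\lambda4+\sum_NS_N+\nu(E).$$

*Step 2: the mass that spreads.* Fix $N$, put $\chi(y)=\min\{R,\log^+(a_N/y)\}$, and consider the sum $\sum_Q\nu(Q)\chi(\nu(Q))$ over the current boxes of the class. From the end of stage $0$ to the end of the subdivision, this sum increases by at least $RS_N$.

Suppose a mass $y$ splits into $z\le y/2$ and $y-z$. There is no increase if $y\le b_N$. Otherwise, for any $H\ge1$, the increase is at most

$$z\log\frac yz+z\ \le\ z\log(eH)+\frac yH\ \le\ z\log(eH)\,\mathbf 1\Big(z\ge\frac{b_N}{H^2}\Big)+\frac{2y}H.$$

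The last inequality uses $\log(eH)\le H$.

In stage $s\ge1$ take $H=H_s=8k4^s$. The masses $y$ split in this stage sum to at most $k2^sR\nu_N$. Hence the terms $2y/H_s$ from all stages sum to at most $R\nu_N/4$.

Let $\mathcal P_{N,s}$ be the nonrandom family of all splits that can occur in stage $s$ of class $N$, for any $B$. The initial boxes are disjoint, so no split is used twice. With $\varepsilon_{N,s}=b_N/(\lambda H_s^2)$, we conclude that

$$(2.2.6)\qquad\sum_NS_N\le\frac\lambda4+U,\qquad U=\sum_N\sum_{s\ge1}\frac{\log(eH_s)}{R_N}\sum_{u\in\mathcal P_{N,s}}\langle m_u\rangle_{\varepsilon_{N,s}}.$$

*Step 3: the expectation of $U$.* Since $\log(e/\varepsilon_{N,s})\le C(R_N+s)$, Lemma 4.1(b) gives

$$EU\le C\sum_N\sum_{s\ge1}s^2\sum_{u\in\mathcal P_{N,s}}\mu(u)h(\mu(u)).$$

Fix $N$ and $s\ge1$, and put $D=2^sR_N$ and $F=\max(2N,D)$. As $F$ is a multiple of $D$, no depth exceeds $F$ up to the end of stage $s$. In a split from $\mathcal P_{N,s}$, each of the $k-1$ sides not being split is a leaf or has depth a positive multiple of $D/2$. So each cell belongs to at most $kF(1+2F/D)^{k-1}$ of these splits.

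The side being split has depth at least $D/2$, and some side has depth at least $N-1$. Therefore

$$\sum_{u\in\mathcal P_{N,s}}\mu(u)h(\mu(u))\le CF(F/D)^{k-1}h_{F/2-1}.$$

The terms with $D\le2N$ contribute at most

$$C\sum_NN(N/R_N)^{k-1}h_{N-1}\sum_ss^22^{-s(k-1)}\le C\sum_NN^{2-1/k}h_{N-1}\le CW.$$

If $D>2N$, then $s\le\log_2D$, and each power of two $D$ occurs for at most $\log_2D$ classes. These terms contribute at most $C\sum_DD(\log D)^3h_{D/2-1}\le CW$. Thus $EU\le CW$.

*Step 4: the mass that stays concentrated.* For each $j$, form a splitting tree $\mathcal S_j$ of $G$ as follows. First split into slabs along $\mathcal T_j$. Then use the median tree within each of the resulting slices.

An internal slab of depth $g$ is assigned *generation* $g$. A node split in round $i$ within a slice of depth $d$ is assigned generation $d+i$. Each cell lies in at most $2k$ internal nodes of generation $g$, and these nodes satisfy $h(\mu(u))\le h_g$.

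Let $E^j$ consist of the cells of $E$ whose initial box has a deepest side in direction $j$. Consider a node of generation $g$ that meets $E^j\cap E_N$ for some $N>g+1$. It must be a slab over a proper ancestor of a maximal node in $B_j$. That ancestor meets both $B_j$ and its complement, so there are at most two such slabs of generation $g$. Consequently the number of nodes of generation $g$ meeting $E^j\cup\{x^*\}$ is at most

$$2+2k\Big(1+\sum_{N\le g+1}\#E_N\Big)\le n_g:=\exp\{C(1+g)^{1-1/k}\}.$$

Put $\varepsilon_g=[16k(1+g)^2n_g]^{-1}$, write $g(u)$ for the generation of $u$, and let

$$U'=2\sum_{j\le k}\sum_{u\in\mathcal S_j}\langle m_u\rangle_{\varepsilon_{g(u)}}.$$

Apply Lemma 4.2(b) to each $E^j$. The nodes with $m_u<\varepsilon_{g(u)}\lambda$ contribute at most $2k\lambda\sum_gn_g\varepsilon_g\le\lambda/4$. Since $\nu(E)\le\min\{\lambda,\sum_{x\in E}|X(\{x\})|\}$, it follows that

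$$(2.2.7)\qquad\nu(E)\le\frac\lambda4+U'.$$

By Lemma 4.1(b), $EU'\le C\sum_g\log(e/\varepsilon_g)h_g\le CW$.

Neither $U$ nor $U'$ depends on $B$. By (2.2.5)–(2.2.7), the event $M(X)\ge\lambda$ implies $U+U'\ge\lambda/4$. Markov's inequality completes the proof. □

We turn to the examples. Put $C_0=k(2k+5)$, let $\theta$ be uniform on $[1/3,2/3]^k$, and let $L\ge6$ be an integer. Define

$$f(x)=\prod_{j=1}^k\frac{\mathbf 1(|x_j-\theta_j|\ge e^{-L})}{\theta_j-x_j},\qquad\phi(A)=\int_Af,\qquad\psi(A)=\int_A|f|.$$

Given $\theta$ and $q>0$, take a Poisson process on $(0,1)^k$ with intensity $|f|/q$, and put mass $q\operatorname{sgn}f(x)$ at each of its points $x$. Call this signed measure $Y_{L,q}$. Given $\theta$, the variable $Y_{L,q}(A)$ has mean $\phi(A)$ and variance $q\psi(A)\le q(2L)^k$.

**Lemma 2.2.5.** For every block $A$ and $y>0$, the following hold.

(a) For $p>1$, $E|\phi(A)|^p\le B_p^k|A|$, where $B_p$ depends only on $p$. If $R\ge1$, then

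$$P(|\phi(A)|\ge y)\le CR^{k-1}(L/y)^{1/R}\,|A|/y.$$

(b) $E\psi(A)\le(6L)^k|A|$ and $P(\psi(A)\ge y)\le C|A|(1+L^{k-1}/y)$.

(c) Let $A_0=(0,\theta]$ and $B_0=(\theta_1,1]\times\prod_{j\ge2}(0,\theta_j]$. With probability at least $1-2q(2L)^k$, both $Y_{L,q}(A_0)$ and $-Y_{L,q}(B_0)$ are at least $(L/2)^k$.

(d) Consider a Poisson process on the cube with intensity at most $e^{(k+2)L}$. With probability at least $1-2ke^{-L}$, no block of volume less than $e^{-C_0L}$ contains two of its points.

**Proof.** Both $\phi(A)$ and $\psi(A)$ are products of independent factors $\phi_j$ and $\psi_j$. If $A_j=(a,b]$, then

$$\phi_j=\log\frac{|a-\theta_j|\vee e^{-L}}{|b-\theta_j|\vee e^{-L}}.$$

Thus $|\phi_j|\le L$ and $|\phi_j|\le g((\theta_j-a)/|A_j|)$, where $g(z)=\big|\log|z/(z-1)|\big|$. The function $g$ has two logarithmic singularities and is $O(1/|z|)$ at infinity. Hence

$$P(|\phi_j|\ge y)\le C|A_j|/y,\qquad E|\phi_j|^p\le B_p|A_j|,$$

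with $B_p\le C/(p-1)$ for $1<p\le2$. Writing $\phi'=\prod_{j\ge2}\phi_j$, we get

$$P(|\phi(A)|\ge y)\le\frac{C|A_1|}yE\big[|\phi'|;\,|\phi'|\ge y/L\big]\le\frac{C|A_1|}y\Big(\frac Ly\Big)^{1/R}E|\phi'|^{1+1/R}.$$

This proves (a).

Fubini's theorem gives $E\psi_j\le6L|A_j|$. Also $\psi_j\le2L$ and $\psi_j\le|A_j|/\operatorname{dist}(\theta_j,A_j)$, so $P(\psi_j\ge y)\le3|A_j|(1+2/y)$. With $\psi'=\prod_{j\ge2}\psi_j$,

$$P(\psi(A)\ge y)\le3|A_1|\big[P(\psi'\ge y/(2L))+2E\psi'/y\big].$$

Induction on $k$ proves (b).

Both $\phi(A_0)$ and $-\phi(B_0)$ are at least $(L-2)^k\ge(L/2)^k+1$. Chebyshev's inequality gives (c).

In (d), the expected number of pairs of points lying within $e^{-(2k+5)L}$ of each other in some coordinate is at most $2ke^{-L}$. A block of the stated volume has a side shorter than this distance. □

Let $\kappa(L)$ equal $L$, $L\log L$, $L^{2-1/k}$ and $L^k$, respectively, in the four cases of (2.2.1).

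**Lemma 2.2.6.** Let $\gamma\le1$. For every sufficiently large integer $L$ there is a random signed measure $X_L$ with finite support in $(0,1)^k$ such that $P(M(X_L)\ge1)\ge\frac12$ and, for neighbors with union $Q$,

$$(2.2.8)\qquad P(m(A,B)\ge\lambda)\le\frac{C|Q|}{\kappa(L)\lambda^\gamma}\,\mathbf 1(|Q|\ge e^{-C_0L}).$$

Moreover $X_L(t)\to0$ in probability for each $t$ as $L\to\infty$.

**Proof.** All auxiliary random choices below are independent of $\theta$.

*Case $\gamma<1$.* Take $i$ uniform on $\{2,\dots,L+1\}$ and put

$$X_L=\delta_\theta-\delta_{\theta+2^{-i}(1,\dots,1)}.$$

Then $M\ge1$, $m\in\{0,1\}$, and $P(X_L(t)\ne0)\le C/L$.

Suppose $A$ and $B$ are adjacent in direction $j$ and $m=1$. Then every side of $Q$ has length at least $2^{-i}$, which gives the indicator in (2.2.8). Furthermore $\theta_j$ lies in a specified interval of length $2^{-i}$, and $\theta_l\in Q_l$ for $l\ne j$. Therefore

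$$P(m=1)\le\frac{3^k}L\sum_{2^{-i}\le|Q_j|}2^{-i}\prod_{l\ne j}|Q_l|\le\frac{C|Q|}L.$$

*Case $\gamma=k=1$.* Let $a_2,\dots,a_{L+1}$ be a uniformly random permutation of $1,\frac12,\dots,\frac1L$, and let $H\ge\log L$ be their sum. Put

$$X_L=H^{-1}\sum_ia_i\big(\delta_{\theta-2^{-i}}-\delta_{\theta+2^{-i}}\big).$$

Since $X_L(\theta)=1$ and $X_L(1)=0$, we have $M\ge1$. Also $|X_L(t)|\le H^{-1}\log_2(1/|t-\theta|)\to0$.

Let $\rho$ be the distance from $\theta$ to the common endpoint of $A$ and $B$. An atom with index $i$ is at distance at least $2^{-i-1}$ from all the others. So if $m>0$, every atom in $Q$ has $2^{-i}\le2|Q|$, and in particular $|Q|\ge2^{-L-2}$. One of $A,B$ lies at distance at least $\rho$ from $\theta$. Hence

$$Hm\le\sum_{\rho\le2^{-i}\le2|Q|}a_i.$$

The sum is empty unless $\rho\le2|Q|$, and then it has at most $n=\log_2(4|Q|/\rho)$ terms. As $P(a_i\ge y)\le1/(Ly)$, we obtain $P(m\ge\lambda\mid\theta)\le n^2/(LH\lambda)$. Integration over $\theta$ gives (2.2.8).

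*Case $\gamma=1$, $k\ge2$.* Let $R=\lceil L^{1-1/k}\rceil$. Choose $r$ uniformly from $\{R+1,\dots,2R\}$, and let $Y=Y_{L,q}$ with $q=e^{-r}$. We first estimate $m$ for $Y$ with $r$ fixed.

Suppose $\lambda\ge q$, and write $\psi=\psi(Q)$. The variable $m^2$ is at most $q^2$ times the product of the Poisson counts in $A$ and $B$, so $E(m^2\mid\theta)\le\psi^2$. Combining this with Chebyshev's inequality for $Y(A)$ gives

$$P(m\ge\lambda\mid\theta)\le\mathbf 1(|\phi(A)|\ge\lambda/2)+4\Gamma(\psi),\qquad\Gamma(y)=\min\Big\{1,\frac{y^2}{\lambda^2},\frac{qy}{\lambda^2}\Big\}.$$

Since $\lambda\ge e^{-2R}$ and $\log L\le CR$, Lemma 2.2.5(a) bounds the expectation of the indicator by $CR^{k-1}|Q|/\lambda$. By Lemma 2.2.5(b) and $\psi\le(2L)^k$,

$$E\Gamma(\psi)\le C|Q|\Big[\Gamma((2L)^k)+L^{k-1}\int_0^\infty\frac{\Gamma'(y)}y\,dy\Big].$$

Here $\Gamma((2L)^k)\le\sqrt{q(2L)^k}/\lambda\le C/\lambda$, and the integral equals $2q\lambda^{-2}(1+\log(\lambda/q))$.

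If $\lambda<q$, the events $m\ge\lambda$ and $m\ge q$ coincide. Thus for every $\lambda>0$,

$$\lambda P(m\ge\lambda\mid r)\le C|Q|\Big[R^{k-1}+L^{k-1}\min\{q/\lambda,\lambda/q\}^{1/2}\Big].$$

The last factor has a bounded sum over $r$, which is the reason for randomizing the jump size. Averaging over $r$,

$$\lambda P(m\ge\lambda)\le C|Q|\big(R^{k-1}+L^{k-1}/R\big)\le C|Q|L^{k-2+1/k}.$$

The intensity is at most $e^{(k+2)L}$. Let $X_L=(2/L)^kY$ on the event of Lemma 2.2.5(d), and $X_L=0$ otherwise. Then (2.2.8) holds, and parts (c) and (d) of that lemma give $P(M\ge1)\to1$. Finally, $E|Y(t)|\le C$ by part (a) and the variance bound, so $X_L(t)\to0$ in probability. □

**Proof of Lemma 2.2.2.** Put $\omega=h^{1/\max(1,\gamma)}$. Let $L$ run over the powers of two with $\sigma/2<C_0L<\tau$. The intervals $[C_0L,2C_0L]$ then cover $(\sigma,\tau)$. Define $c_L\ge0$ and $Z$ by

$$\sum_{L'\ge L}c_{L'}=\omega(e^{-C_0L}),\qquad Z=\sum_Lc_L\kappa(L).$$

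By monotonicity,

$$(2.2.9)\qquad\sum_Lc_L\mathbf 1(v\ge e^{-C_0L})\le\omega(v).$$

Since $\kappa(2L)\ge2\kappa(L)$, we have $Z\ge\frac12\sum_L\kappa(L)\omega(e^{-C_0L})$. Hence

$$(2.2.10)\qquad J_{\sigma,\tau}\le CZ^{\max(1,\gamma)}.$$

If $\gamma\le1$, choose $L$ at random with probabilities $c_L\kappa(L)/Z$ and take $X=X_L$. All assertions follow from Lemma 2.2.6, (2.2.9) and (2.2.10).

Now let $\gamma>1$. Take the measures $Y_L=Y_{L,e^{-L}}$ with a common $\theta$, independent given $\theta$. A Poisson variable with mean $\Lambda$ has $\gamma$th absolute central moment at most $C(\Lambda+\Lambda^{\max(1,\gamma/2)})$. Applying this to the positive and negative atoms separately gives

$$E\big(|Y_L(A)-\phi(A)|^\gamma\mid\theta\big)\le Ce^{-cL}\psi(A).$$

By Lemma 2.2.5(a) and (b), therefore,

$$(2.2.11)\qquad E|Y_L(A)|^\gamma\le C|A|.$$

The atoms of all $Y_{L'}$ with $L'\le L$ have total intensity at most $e^{(k+2)L}$. Let $\Omega$ be the event that, for every $L$, these atoms have the property in Lemma 2.2.5(d). Put

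$$X=2^kZ^{-1}\mathbf 1_\Omega\sum_Lc_LY_L.$$

If $\sigma_0$ is large, the exceptional probabilities in Lemma 2.2.5(c) and (d) sum to at most $1/2$. So $P(M\ge1)\ge1/2$.

On $\Omega$, the block $Q=A\cup B$ contains at most one atom from all the $Y_L$ with $|Q|<e^{-C_0L}$. One of $A,B$ thus contains none, and

$$m(A,B)\le2^kZ^{-1}\sum_Lc_L\mathbf 1(|Q|\ge e^{-C_0L})\big(|Y_L(A)|+|Y_L(B)|\big).$$

Minkowski's inequality, (2.2.9) and (2.2.11) give $Em^\gamma\le CZ^{-\gamma}|Q|h(|Q|)$. With (2.2.10), this proves (2.2.2). Lastly, $E|X(t)|\le CZ^{-1}\sum_Lc_L\le C\sigma^{-k}$. □

**Remark.** Suppose (2.1.2) is strengthened to the moment bound $Em^\gamma\le\mu h(\mu)$. Our examples for $\gamma\ne1$ satisfy moment bounds, so the order of the best constant is unchanged. For $\gamma=1$ the order drops to $h(1)+\int_0^\infty h(e^{-s})\,ds$. The upper bound follows from $E\Delta\le\sum_uEm_u$, and the lower bound from mixtures of the two-atom example. Tail and moment hypotheses therefore lead to different tests only at $\gamma=1$.

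## 3. DEPENDENCE OF THE CONSTANT ON THE NUMBER OF PARAMETERS

### 3.1. Introduction

We now fix $\beta>1$ and $\gamma>0$ and let $k$ grow. In this section constants depend only on $\beta$ and $\gamma$.

The factorial growth of $C_k(\beta,\gamma)$ comes from the factor $k-1$ in its recursion, and Lemma 2.2.3 has removed that factor. It remains to decide whether exponential growth is necessary. The case used for the weighted empirical process in Vanderzanden (1980) is $(\beta,\gamma)=(2,4)$.

### 3.2. Polynomial and exponential growth

**Theorem 3.2.1.** Let $\beta>1$ and $\gamma>0$.

(i) If $\beta\ge\gamma$, then $C_k^*(\beta,\gamma)\le C(k\log(ek))^{\max(1,\gamma)}$.

(ii) If $\beta<\gamma$, there is $\rho=\rho(\beta,\gamma)>1$ such that

$$c\rho^k\le C_k^*(\beta,\gamma)\le2^\gamma\Big(\frac{5\gamma'}{1-2^{-(\beta-1)/\gamma}}\Big)^{k\gamma}.$$

In particular, $kC_k(2,4)$ may be replaced by $16\cdot42^{4k}$ in Lemmas 3.2.3 and 3.2.4 of Vanderzanden (1980). In his Theorem 4.1 it cannot be replaced by anything subexponential. We do not determine the best degree in (i) or the best base in (ii).

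**Proof of (i).** We may assume $T$ finite. Use (2.2.3) and the median tree. Nodes of measure zero have $m_u=0$ almost surely and are omitted.

For $\gamma<1$ the result is (2.2.4).

For $\gamma=1$, apply Lemma 4.1(b) to $\sum_um_u$, with weight $p_u=2^{-i}\mu(u)/(4k)$ for a node of round $i$. Since $\mu(u)\le2^{-i}$,

$$\sum_u\mu(u)^\beta\log(2e/p_u)\le C\log(ek)\sum_u\mu(u)^{(1+\beta)/2}\le Ck\log(ek).$$

For $\gamma>1$ we have $[m_u]_\gamma\le\mu(u)^{\beta/\gamma}\le\mu(u)$. Put $p=(1+\gamma)/2$, and for each layer let

$$V=\Big(\sum_{u\text{ in the layer}}\mu(u)^{1-p}m_u^p\Big)^{1/p}.$$

Lemma 4.1(c), with exponent $\gamma/p>1$, gives $[V]_\gamma\le C$.

By Lemma 4.3(b), the nodes of a layer of round $i$ that are crossed by an orthant have total measure at most $\min(1,k2^{-i})$. By Hölder's inequality, the sum of $m_u$ over these nodes is at most $\min(1,k2^{-i})^{1-1/p}V$. Lemmas 4.2(a) and 4.1(c) now give

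$$[\Delta]_\gamma\le Ck\sum_{i\ge0}\min(1,k2^{-i})^{1-1/p}\le Ck\log(ek).\qquad\square$$

**Proof of (ii).** The upper bound follows from Lemma 2.2.3 and (2.2.3).

For the lower bound, take two cells in each direction. In direction $1$, give each cell measure $1/2$ and increment $1/2$. In direction $j\ge2$, give the cells measures $1-\varepsilon,\ \varepsilon$ and increments $1-\varepsilon,\ 4\varepsilon\zeta_j$, where the $\zeta_j$ are independent fair signs.

Because $\beta<\gamma$, we can fix $\varepsilon\in(0,1/5)$ so small that

$$(4\varepsilon)^\gamma\le\varepsilon^\beta,\qquad\tfrac12\big[(1+3\varepsilon)^\gamma+(1-5\varepsilon)^\gamma\big]\le1.$$

In every direction, the $\gamma$th absolute moment of the increment of an interval is then at most the $\beta$th power of its measure. Let $X$ and $\mu$ be the products of these factors. By independence, $E|X(A)|^\gamma\le\mu(A)^\beta$ for all blocks, which implies (2.1.2).

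The larger partial sum in direction $j\ge2$ is $1+3\varepsilon$ or $1-\varepsilon$, according to the sign $\zeta_j$. With probability at least $1/2$, at least half of the signs are positive. In that event

$$M(X)\ge\tfrac12\big[(1-\varepsilon)(1+3\varepsilon)\big]^{(k-1)/2}.$$

The bracket exceeds $1$, which proves the lower bound. □

## 4. APPENDIX

The first lemma is classical. Part (b) is a form of the summation lemma of Stein and Weiss (1969).

**Lemma 4.1.** Let $\xi_i\ge0$ satisfy $P(\xi_i\ge\lambda)\le a_i\lambda^{-\gamma}$ for all $\lambda>0$, and let $\xi=\sum\xi_i$.

(a) If $\gamma<1$, then $P(\xi\ge\lambda)\le(1-\gamma)^{-1}\lambda^{-\gamma}\sum a_i$.

(b) If $\gamma=1$ and $0<\varepsilon\le1$, then $E[\min(\xi_i,\lambda);\,\xi_i\ge\varepsilon\lambda]\le a_i\log(e/\varepsilon)$. For positive weights with $\sum p_i\le1$,

$$P(\xi\ge\lambda)\le2\lambda^{-1}\sum a_i\log(2e/p_i).$$

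(c) If $\gamma>1$, then $[\xi]_\gamma\le\gamma'\sum a_i^{1/\gamma}$.

**Proof.** The event $\xi\ge\lambda$ implies $\sum\min(\xi_i,\lambda)\ge\lambda$. Integration of the tails and Markov's inequality give (a).

The first assertion of (b) is also an integration of the tail. For the second, discard the terms with $\xi_i<p_i\lambda/2$ before applying Markov's inequality.

For (c), the tail bound gives $E[\xi_i;F]\le\gamma'a_i^{1/\gamma}P(F)^{1-1/\gamma}$ for any event $F$. Sum over $i$ with $F=\{\xi\ge\lambda\}$. □

A *splitting tree* of a finite grid $G$ is a binary tree of blocks with root $G$. Its leaves are the cells, and each internal node is the disjoint union of its two children. A set *crosses* a node if the node meets both the set and its complement. An *orthant* is a set $\{x\in G:x\le t\}$. Sums over $u$ run over internal nodes.

**Lemma 4.2.** For any splitting tree and any additive function $X$ on $G$, the following hold.

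(a) $\Delta(X)\le\max_O\sum_{u\text{ crossed by }O}m_u$, the maximum being over orthants.

(b) If $x^*$ maximizes $|X(\{x\})|$ and $x^*\notin E\subset G$, then

$$\sum_{x\in E}|X(\{x\})|\le2\sum_{u\text{ meeting }E\cup\{x^*\}}m_u.$$

**Proof.** Name the children of $u$ so that $|X(u^-)|\le|X(u^+)|$. Let $x(u)$ be the cell reached from $u$ by always passing to the child marked $+$. Then

$$X(u^+)\delta_{x(u^+)}+X(u^-)\delta_{x(u^-)}-X(u)\delta_{x(u)}=X(u^-)\big(\delta_{x(u^-)}-\delta_{x(u^+)}\big).$$

The left side telescopes when summed over the tree, so

$$(4.1)\qquad X-X(G)\delta_{x(G)}=\sum_uX(u^-)\big(\delta_{x(u^-)}-\delta_{x(u^+)}\big).$$

On a set $O$, the term indexed by $u$ has norm at most $m_u$, and it vanishes unless $O$ crosses $u$. This gives (a).

For (b), if $x(G)\in E$, replace it by $x^*$, which does not decrease the left side. Then evaluate (4.1) at each cell of the resulting set and add the norms. □

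The *median tree* is a version of the search tree of Bentley (1975) that allows for atoms. To *cut* a block $Q$ in direction $j$, choose a median $a$ of the $j$th coordinate under $\mu$ restricted to $Q$. If $\mu(Q)=0$, any value of that coordinate in $Q$ will do. Divide $Q$ into its nonempty parts $x_j<a$, $x_j=a$ and $x_j>a$. This takes at most two binary splits.

In each *round* $i=0,1,\dots$, cut all current blocks in direction $1$, then all resulting blocks in direction $2$, and so on up to $k$. Stop when only cells remain.

**Lemma 4.3.** The median tree has the following properties.

(a) The nodes split in round $i$ have measure at most $2^{-i}\mu(G)$. They fall into $2k$ *layers*, each consisting of disjoint blocks.

(b) In a layer of round $i$, the nodes crossed by a given orthant have total measure at most $k2^{-i}\mu(G)$.

(c) If $k=1$, a node of depth $d$ has measure at most $2^{1-d/2}\mu(G)$.

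**Proof.** The two outer parts of a cut each have at most half the measure of the block. A block that takes the middle part in all $k$ directions is a cell. This gives the measure bound in (a). The layers correspond to the two splits in each direction.

A set $\{x_j\le t_j\}$ crosses at most one part of a cut in direction $j$, and never the middle part. It crosses no descendant of a block that it does not cross. Hence the total measure of the blocks it crosses is at least halved in each round. A node crossed by an orthant is crossed by one of $k$ such sets, which proves (b).

In (c), if $d\ge1$, the parent of the node is split in a round $i\ge\lfloor(d-1)/2\rfloor\ge d/2-1$. Now apply (a). □

## BIBLIOGRAPHY

Bentley, J.L. (1975). Multidimensional Binary Search Trees Used for Associative Searching. Comm. ACM 18 509-517.

Bickel, P.J. and Wichura, M.J. (1971). Convergence Criteria for Multiparameter Stochastic Processes and Some Applications. Ann. Math. Statist. 42 1656-1670.

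Billingsley, P. (1968). Convergence of Probability Measures. Wiley, New York.

Bloznelis, M. and Paulauskas, V. (1994). On the Central Limit Theorem for Multiparameter Stochastic Processes. In Probability in Banach Spaces 9. Birkhäuser, Boston.

Chentsov, N.N. (1956). Weak Convergence of Stochastic Processes Whose Trajectories Have No Discontinuities of the Second Kind and the "Heuristic" Approach to the Kolmogorov-Smirnov Tests. Theory Probab. Appl. 1 140-144.

Hahn, M.G. and Klass, M.J. (1977). Sample-Continuity of Square-Integrable Processes. Ann. Probability 5 361-370.

Kôno, N. (1978). Best Possibility of an Integral Test for Sample Continuity of $L_p$-Processes ($p\ge2$). Proc. Japan Acad. Ser. A 54.

Matoušek, J., Nikolov, A. and Talwar, K. (2020). Factorization Norms and Hereditary Discrepancy. Int. Math. Res. Not. arXiv:1408.1376.

Menchoff, D. (1923). Sur les séries de fonctions orthogonales. Fund. Math. 4 82-105.

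Stein, E.M. and Weiss, N.J. (1969). On the Convergence of Poisson Integrals. Trans. Amer. Math. Soc. 140 35-54.

Vanderzanden, A.J. (1980). Some Results for the Weighted Empirical Process Concerning the Law of the Iterated Logarithm and Weak Convergence. Ph.D. dissertation, Michigan State University.
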